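# Quantum hypothesis testing with a nonzero threshold: Nonexistence of an optimal quantum $t$ test and an unbiased substitute

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test whether the amplitude of a quantum Gaussian state exceeds a threshold $R_0$ when its number parameter is unknown. Kumagai and Hayashi found a uniformly most powerful unbiased min-max test for $R_0=0$ and left the case $R_0>0$ open. We settle this case. No such test exists, for any positive threshold, any level and any number $n\ge2$ of copies. We also construct an exactly unbiased test from beam splitters and photon counting. For any prescribed $\nu<3/2$, its power is within $O(E^{-\nu})$ of the best worst-phase power of unbiased tests, uniformly over alternatives of mean photon number $E$.

## 1 Introduction

To certify a light source, one often has to show that its amplitude exceeds a given tolerance while the thermal noise is uncalibrated. For $n\ge 2$ copies of a quantum Gaussian state with mean parameter $\theta$ and number parameter $N$, this is the problem

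$$H_0:|\theta|\le R_0\quad\text{vs.}\quad H_1:|\theta|>R_0\quad\text{with }\{\rho_{\theta,N}^{\otimes n}\}_{\theta\in\mathbb C,\,N>0}.\tag{H-R}$$

Kumagai and Hayashi [1] obtained quantum analogues of the $\chi^2$, $t$ and $F$ tests for eight problems. Seven of them were solved without restriction on the hypotheses. The remaining one is (H-R). They proved that their quantum $t$ test is a uniformly most powerful (UMP) unbiased min-max test when $R_0=0$, and they asked whether an optimal test exists when $R_0>0$ [1, Section 5.2].

Later work went in other directions. Tsuda [2] tested displacement under unknown squeezing with a known mixture parameter. Karmakar, Lahiry and Yamagata [3] found optimal tests for linear functionals of the mean with known covariance, and transferred them to locally asymptotically normal models. Lahiry [4] reduced inference on $N$ to a photon count. For classical normal samples, Hodges and Lehmann [5] and Brown, Hwang and Munk [6] constructed unbiased tests of interval and equivalence hypotheses. To our knowledge, the question of [1] has remained open. Table 1 shows our answer.

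| Threshold | $N$ known | $N$ unknown |
|---|---|---|
| $R_0=0$ | UMP min-max test [1] | UMP unbiased min-max test [1] |
| $R_0>0$ | UMP min-max test [1] | **No UMP unbiased min-max test** (Section 5); **an unbiased test, asymptotically optimal at high energy** (Section 4) |

*Table 1: Optimal tests of the amplitude.*

The difficulty is that, for $R_0>0$, unbiasedness couples outcomes with different total photon counts. We solve the coupled equations by adjusting a test only where the mode carrying the displacement shows no photon. This produces many unbiased tests. A UMP test would have to beat all of them, both for small $N$ and for large $N$, and we show that these demands are incompatible. The reduction to photon counts is taken from [1]. Similarity on the boundary and the use of Lagrange multipliers are classical ideas [7].

Section 2 formulates the problem and states the results. Section 3 develops the construction of unbiased tests. Section 4 gives the substitute for the $t$ test, and Section 5 proves nonexistence. Section 6 treats two samples, and Section 7 concludes. The kernel estimates are proved in the Appendix.

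## 2 Quantum Gaussian states and the testing problem

### 2.1 Formulation

Let $|\xi)$ be a coherent vector and $W_\theta$ the mean shift operator. The quantum Gaussian state is

$$\rho_{\theta,N}=\frac1{\pi N}\int_{\mathbb C}|\xi)(\xi|\,e^{-|\xi-\theta|^2/N}d\xi=W_\theta\rho_{0,N}W_\theta^* .$$

Fix $\alpha\in(0,1)$. A test $0\le T\le I$ has *level* $\alpha$ if $\operatorname{Tr}\rho^{\otimes n}_{\theta,N}T\le\alpha$ on $H_0$. It is *unbiased* if, in addition, this probability is at least $\alpha$ on $H_1$. Put

$$\Gamma_T(r,N)=\min_{|\theta|=r}\operatorname{Tr}\rho_{\theta,N}^{\otimes n}T .$$

A *UMP (unbiased) min-max test* maximizes $\Gamma_T(r,N)$ among (unbiased) tests of level $\alpha$, simultaneously for all $r>R_0$ and $N>0$.

**Remark 2.1.** In [1], $N$ is also listed as a disturbance parameter. If the worst case were taken over $N$ too, all unbiased tests would tie at $\alpha$, because $\|\rho_{\theta,N}-\rho_{0,N}\|_1\to0$ as $N\to\infty$. The proof of [1, Theorem 5.2] establishes the nontrivial property defined above.

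### 2.2 Reduction to a fundamental problem

Beam splitters transform $\rho_{\theta,N}^{\otimes n}$ into $\rho_{\sqrt n\theta,N}\otimes\rho_{0,N}^{\otimes m}$, where $m=n-1$ [1, (2.5)]. We then count $k$ photons in the first mode and $s$ photons in total. A pair $(k,s)$ with $0\le k\le s$ is a *cell*, and the cells with a given $s$ form a *shell*. Write

$$\lambda=n|\theta|^2,\quad \lambda_0=nR_0^2,\quad S=N+1,\quad q=\frac NS,\quad x=\lambda\frac{(1-q)^2}q,\quad x_0=\lambda_0\frac{(1-q)^2}q,$$

$$w_l=\binom{l+m-1}{l},\qquad V_l=\sum_{i\le l}w_i=\binom{l+m}{m}.$$

By [1, Lemma 2.3], a cell has probability

$$Z\,w_{s-k}\,q^sL_k(-x),\qquad Z=S^{-m-1}e^{-\lambda/S},\qquad L_k(-x)=\sum_i\binom ki\frac{x^i}{i!}.\tag{2.1}$$

Note that $1\le L_k(-x)\le\min(e^{kx},e^{2\sqrt{kx}})$. We denote expectation under (2.1) by $\mathrm E_{\lambda,N}$. A *test function* is a map $\varphi$ from cells to $[0,1]$. The fundamental problem is

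$$H_0:\lambda\le\lambda_0\quad\text{vs.}\quad H_1:\lambda>\lambda_0\quad\text{with the distributions (2.1)}.\tag{H-t}$$

A test function is *similar* if $\mathrm E_{\lambda_0,N}\varphi=\alpha$ for all $N$. Unbiased test functions are similar by continuity. We call $\varphi$ *strictly unbiased* if $\mathrm E_{\lambda,N}\varphi-\alpha$ always has the sign of $\lambda-\lambda_0$.

**Theorem 2.1.** *Let $m\ge1$, $\alpha\in(0,1)$ and $\lambda_0>0$.*

*(a) The problem (H-t) has no UMP unbiased test function.*

*(b) For each $\nu\in(0,3/2)$ there are a constant $C$ and a strictly unbiased $\varphi^\circ$ such that, for every unbiased $\varphi$,*

$$\mathrm E_{\lambda,N}\varphi-\mathrm E_{\lambda,N}\varphi^\circ\le C(1+N+\lambda)^{-\nu}\qquad(\lambda>\lambda_0,\ N>0).$$

*Moreover $\mathrm E_{\lambda,N}\varphi^\circ\to1$ as $\lambda/(N+1)\to\infty$.*

For the quantum problem this gives the following.

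**Proposition 2.1.** *For every $n\ge2$ and $\alpha\in(0,1)$, the problem (H-R) has a UMP unbiased min-max test if and only if $R_0=0$. For $R_0>0$ it has no UMP min-max test either. However, for each $\nu\in(0,3/2)$ it has an unbiased test $T^\circ$ such that every unbiased $T$ satisfies*

$$\Gamma_T(r,N)-\Gamma_{T^\circ}(r,N)\le C(1+N+r^2)^{-\nu}\qquad(r>R_0,\ N>0).$$

*Proof.* After the beam splitters, the phase average of the state is diagonal in the number basis, with entries depending only on $(k,s)$. Given $T$, let $\varphi_T(k,s)$ be the average of its diagonal entries in this basis over the cell $(k,s)$. Then $\mathrm E_{\lambda,N}\varphi_T$ is the phase average of the power of $T$. Thus it is at least $\Gamma_T$, and $\varphi_T$ is unbiased if $T$ is. Conversely, each test function defines a test whose power does not depend on the phase.

So Theorem 2.1 transfers to (H-R). A UMP min-max test would dominate $\alpha I$ and hence be unbiased. The case $R_0=0$ is [1, Theorem 5.2]. ∎

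## 3 Construction of unbiased tests

From now on $\lambda_0>0$. Constants $c,C>0$ depend on $m,\alpha,\lambda_0$ and on parameters declared fixed. The symbol $\tilde O$ hides a power of the logarithm of the large variable. Functions of cells are extended by zero. Put

$$\kappa=1-\alpha^{1/m},\quad t=k-\kappa s,\quad k_s=\lfloor\kappa s\rfloor,\quad \varpi=(1-\kappa)^{m-1},\quad c_0=m\alpha\kappa\lambda_0 .$$

For bounded $t$, expanding the binomial coefficients gives

$$\frac{w_{s-k}}{w_s}=\varpi+O(s^{-1}),\qquad \frac{V_{s-k}-\alpha V_s}{w_s}=\varpi\Big(\frac{(m+1)\kappa}2-t\Big)+O(s^{-1}).\tag{3.1}$$

### 3.1 The similarity equations

Regard $x_0$ as a function of $q$, and define $e_k$ by

$$L_k(-x_0)=\sum_{|d|\le k}e_k(d)q^d .$$

The kernel $e_k$ is even and has sum $1$, and $e_0$ is the unit mass at $0$. Taking $q=e^{i\tau}$ gives

$$\sum_de_k(d)e^{id\tau}=L_k(y(\tau)),\qquad y(\tau)=4\lambda_0\sin^2(\tau/2).\tag{3.2}$$

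**Lemma 3.1.** $\ \sum_d|e_k(d)|\,e^{|d|/\sqrt{k+1}}\le C$ *for all $k$.*

*Proof.* Put $\pi_{kj}=|\langle k|W_{\sqrt{\lambda_0}}|j\rangle|^2\ge0$. The photon number distribution of one mode gives

$$\sum_j\pi_{kj}q^j=e^{-\lambda_0(1-q)}q^kL_k(-x_0).$$

The right side is entire in $q$, so this holds for all $q$. Multiply by $e^{\lambda_0(1-q)}q^{-k}$ and compare coefficients. This yields $\sum_d|e_k(d)|q^d\le e^{2\lambda_0q}L_k(-x_0)$ for $q>0$. Now take $q=e^{\pm1/\sqrt{k+1}}$, for which $kx_0\le C$. ∎

For a bounded function $f$ of cells, define

$$\mathcal Rf(s)=\frac1{w_s}\sum_{k,d}e_k(d)\,w_{s-d-k}\,f(k,s-d).$$

If $\mu$ decays exponentially, Lemma 3.1 justifies the rearrangement

$$\sum_sw_s\,\mu(s)\,\mathcal Rf(s)=\sum_{k,s}w_{s-k}f(k,s)\sum_de_k(d)\mu(s+d).\tag{3.3}$$

With $\mu(s)=q^s$ we see that **$\varphi$ is similar if and only if $\mathcal R(\varphi-\alpha)=0$.**

We also use the Hilb-type formula for Laguerre polynomials [8, Theorem 8.22.4]. In orders $0$ and $1$ it states that, uniformly for $0\le y\le4\lambda_0$,

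$$\begin{aligned}
L_k(y)&=e^{y/2}J_0\big(2\sqrt{(k+1/2)y}\big)+O(k^{-3/4}),\\
\sqrt y\,L^{(1)}_{k-1}(y)&=e^{y/2}\sqrt k\,J_1\big(2\sqrt{ky}\big)+O(k^{-1/4}).
\end{aligned}\tag{3.4}$$

Here $L^{(1)}_{k-1}=\sum_{j<k}L_j$. Since $J_1(z)=O(z^{-1/2})$, it follows that

$$L_k(y)-L_{k-1}(y)=-\frac yk L^{(1)}_{k-1}(y)=O(k^{-3/4}).\tag{3.5}$$

### 3.2 Layer tests

A *layer test* of width $K$ is a test function which is nondecreasing in $k$ on each shell, equals $0$ for $t<-K$, and equals $1$ for $t>K$. Its *excess* $\beta$ is defined by

$$\sum_kw_{s-k}\varphi(k,s)=\alpha V_s+(\beta(s)-c_0)w_s .$$

By (3.1), $\beta$ is bounded in terms of $K$. Put $D=\sqrt s\log^2s$ and

$$\mathcal B\beta(s)=\sum_{|d|\le D}e_{k_{s-d}}(d)\,\beta(s-d).$$

**Lemma 3.2.** *As $s\to\infty$, the following hold.*

*(i) Uniformly over layer tests of a fixed width, $\mathcal R(\varphi-\alpha)(s)=\mathcal B\beta(s)+\tilde O(s^{-1/2})$.*

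*(ii) For any sequence $\beta$, $|\mathcal B\beta(s)|\le\tilde O(1)\max_{|d|\le D}|\beta(s-d)|$.*

*(iii) If $\beta(s)=e^{i\omega s+i\gamma\sqrt s}$ with $\gamma\in\mathbb R$ fixed, then uniformly in $\omega\in\mathbb R$,*

$$\mathcal B\beta(s)=\beta(s)\,L_{k_s}\Big(y\big(\omega+\tfrac{\gamma}{2\sqrt s}\big)\Big)+\tilde O(s^{-1/4}).$$

The proof is in Appendix A.2.

### 3.3 Exact unbiasedness

**Lemma 3.3.** *Fix $K$ and $\varepsilon_0>0$. There are $s_*$ and $\Lambda$ with the following property. Let $\varphi_0$ be a layer test of width $K$, let $r=-\mathcal R(\varphi_0-\alpha)$, and let $s_0\ge s_*$ and $s_1=2e^\Lambda s_0$. Suppose that*

$$0\le r(s)\le\tfrac34\quad(s\ge s_0),\qquad r(s)\ge\varepsilon_0\quad(s_0\le s\le s_1).$$

*Then some strictly unbiased test function equals $\varphi_0+r(s)\delta_{k,0}$ on all shells $s>s_1$.*

In particular, the lemma applies whenever $r(s)$ has a limit in $(0,3/4)$.

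*Proof.* Fix a smooth nondecreasing $\chi_0$ which is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $\Lambda\ge1$ put $\chi(s)=\chi_0(\Lambda^{-1}\log(s/s_0))$ and $\psi=\varphi_0-\alpha$. Define

$$\varphi=\alpha+\chi\psi-\delta_{k,0}\,\mathcal R(\chi\psi).$$

Since $e_0$ is the unit mass, $\mathcal R(\varphi-\alpha)=0$. Clearly $0\le\varphi\le1$ for $k\ge1$. Appendix A.3 shows that

$$|\mathcal R(\chi\psi)-\chi\mathcal R\psi|\le C/\Lambda\tag{3.6}$$

on all shells, with $C$ independent of $s_0$. If $s_*$ is large, then $\varphi_0(0,s)=0$ for $s\ge s_0$, and so

$$\varphi(0,s)=(1-\chi)\alpha+\chi r+O(1/\Lambda).$$

For large $\Lambda$ this lies in $[0,1]$ when $s\le s_1$. The value $\mathcal Rf(s)$ involves only shells numbered at least $s/2$. Hence $\varphi(0,s)=r(s)$ for $s>s_1$, and $\varphi$ is a similar test function.

By (2.1),

$$\frac{\mathrm E_{\lambda,N}\varphi-\alpha}Z=U(q)+\sum_{i\ge1}\frac{x^i}{i!}\sum_sq^s\chi(s)\sum_k\binom kiw_{s-k}\psi(k,s),\tag{3.7}$$

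where $U$ does not depend on $x$. For $i=1$, the innermost sum is $m\alpha\kappa s^{m+1}/(m+1)!+O(s^m)$, which is positive for $s\ge s_*$. On each shell $\psi$ changes sign once, from negative to positive, and $\binom ki/k$ is nondecreasing in $k\ge1$. So the innermost sum is nonnegative for every $i\ge1$.

Thus (3.7) is strictly increasing in $x$. It vanishes at $x_0$, which proves the claim. ∎

## 4 A quantum $t$ test for a nonzero threshold

Fix $\sigma\in(1/4,1/2)$, and put $\varepsilon(s)=\frac12(1+s/s_2)^{-\sigma}$ with $s_2\ge1$. On each shell, reject cells in decreasing order of $k$, randomizing at one cell, until

$$\sum_kw_{s-k}\varphi_0(k,s)=\big[\alpha V_s-(c_0+\varepsilon(s))w_s\big]_+ .$$

Without the term $(c_0+\varepsilon)w_s$, this is the quantum $t$ test of [1]. By (3.1), $\varphi_0$ is a layer test with a width independent of $s_2$, and its excess is $-\varepsilon(s)$ for large $s$.

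For $|d|\le D$ we have $\varepsilon(s-d)/\varepsilon(s)=1+O(|d|/s)$. Also $\varepsilon(s)\ge\frac12(1+s)^{-\sigma}$. So Lemma 3.2 gives $r(s)/\varepsilon(s)\to1$ uniformly in $s_2$. Choose $s_0\ge s_*$ so that this ratio lies in $[1/2,3/2]$ for $s\ge s_0$, and then take $s_2=s_1$.

Lemma 3.3 with $\varepsilon_0=1/8$ now yields a strictly unbiased test function $\varphi^\circ$. For large $s$, it equals $\varphi_0$ when $k\ge1$, and $\varphi^\circ(0,s)=O(s^{-\sigma})$.

The next lemma serves for both parts of Theorem 2.1.

**Lemma 4.1.** *Let $S$ be large and $\lambda_0<\lambda\le S\log^2S$. Every similar $\varphi$ satisfies*

$$\mathrm E_{\lambda,N}(\varphi-\varphi^\circ)\le\tilde O(S^{-1-\sigma})-cZS(x-x_0)\sum_{S/2\le s\le3S}\ \sum_{k\le\kappa s/2}w_{s-k}\varphi(k,s),$$

*uniformly in $\varphi$ and $\lambda$.*

*Proof.* Note that $x\le2S^{-1}\log^2S$. Put

$$F(\xi)=\sum_{i\ge1}F_i\xi^i,\qquad F_i=\frac{x^i-x_0^i}{(i!)^2},\qquad G=F+SF_1,\qquad \mu(s)=q^sF(\kappa s).$$

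Both tests are similar. By (3.3), therefore,

$$\mathrm E_{\lambda,N}(\varphi-\varphi^\circ)=Z\sum_{k,s}w_{s-k}(\varphi-\varphi^\circ)B,$$

$$B(k,s)=q^s\big[L_k(-x)-L_k(-x_0)\big]-\sum_de_k(d)\mu(s+d).$$

Both $q^sL_k(-x)$ and $\mu(s)$ are at most $e^{-s/S+2\sqrt{xs}}\le e^{xS}$. With Lemma 3.1, this shows that the shells $s>S\log^4S$ contribute less than any power of $S^{-1}$. We discard them.

From $(i+1)F_{i+1}\le xF_i$ we obtain $F'\le(x+S^{-1})G$ and $F''\le xF'$. Also $0\le k^i-i!\binom ki\le\binom i2k^{i-1}$. Hence

$$|L_k(-x)-L_k(-x_0)-F(k)|\le\tfrac k2F''(k)=\tilde O(S^{-1})G(k).$$

Next, $|\mu''(s)|\le\tilde O(S^{-2})q^sG(\kappa s)$, and $q^sG(\kappa s)$ has logarithmic derivative $\tilde O(S^{-1})$. Taylor's formula, the evenness of $e_k$ and Lemma 3.1 now give

$$B=q^s\big[F(k)-F(\kappa s)+\tilde O(S^{-1})G(\xi)\big],\qquad \xi=\max(k,\kappa s).$$

Since $F$ is convex and $F(0)=0$, for $\xi>0$ we have

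$$|F(k)-F(\kappa s)|\ge|t|\frac{F(\xi)}\xi,\qquad \frac{F(\xi)}\xi\ge\max\Big(F_1,\frac{G(\xi)}{2S\log^4S}\Big).$$

Choose a large constant $p$. Where $|t|>\log^pS$, the function $B$ has the sign of $t$, and $|B|\ge q^sF_1|t|/2$. There $\varphi^\circ=1\{t>0\}$, except at $k=0$, where $B=-\mu(s)$. Where $|t|\le\log^pS$, we have $|B|\le\tilde O(S^{-1})q^sG(\kappa s)$. The sum over the retained shells is thus at most

$$-\frac{ZF_1}2\sum_{t<-\log^pS}q^sw_{s-k}|t|\varphi\;+\;\tilde O(1)\sum_{s\le S\log^4S}w_s\big(S^{-1}+(s+1)^{-\sigma}\big)Zq^sG(\kappa s).$$

Finally, $Zq^sG(\kappa s)\le2S^{-m-1}e^{xS-\lambda/S}=2S^{-m-1}e^x$. So the second term is $\tilde O(S^{-1-\sigma})$. Restricting the first sum to the stated cells proves the lemma. ∎

*Proof of Theorem 2.1(b).* Take $\sigma$ with $1+\sigma>\nu$. Lemma 4.1 settles the range $\lambda\le S\log^2S$, where bounded $S$ is absorbed into $C$.

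The counts $k$ and $s-k$ are independent. Their generating functions are

$$\frac{1}{1+N(1-z)}\exp\Big(-\frac{\lambda(1-z)}{1+N(1-z)}\Big)\quad\text{and}\quad(1+N(1-z))^{-m}.$$

Hence $\mathrm E_{\lambda,N}e^{-t/(2S)}\le Ce^{-c\lambda/S}$. Since $\varphi^\circ=1$ for $t>C$, its type II error is at most $Ce^{-c\lambda/S}$, which proves the last assertion.

If $\lambda>S\log^2S$ and $\lambda>\lambda_0$, then $S\le C\lambda$. For large $\lambda$ we also have $\lambda/S\ge\min(\sqrt\lambda,\frac14\log^2\lambda)$. So the type II error is $O((S+\lambda)^{-2})$ in the remaining range. ∎

## 5 The nonexistence of a UMP unbiased test

We prove Theorem 2.1(a). Suppose that $\varphi^*$ is a UMP unbiased test function.

### 5.1 Comparison for small number parameters

Write $\kappa=a/b$ in lowest terms when it is rational. In that case, for $h\in b^{-1}\mathbb Z$, let $f_\varphi(k)$ be the value of $1-\varphi$ at the cell with first coordinate $k$ on the line $t=h$. Put $f_\varphi(k)=0$ if there is no such cell. Let $Y_z$ be a Poisson variable with mean $z$.

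**Lemma 5.1.** *Let $\varphi$ be unbiased and equal to $1$ at all but finitely many cells with $t>h$.*

*(i) For every $\delta>0$, $\ \sum_{t\ge h+\delta}w_{s-k}(1-\varphi^*)<\infty$.*

*(ii) If $\kappa=a/b$ and $h\in b^{-1}\mathbb Z$, then $\mathrm Ef_{\varphi^*}(Y_z)\le\mathrm Ef_\varphi(Y_z)+o(1)$ as $z\to\infty$.*

*Proof.* Fix $p\ge2$, and put $M=z^p$, $q=M^{-\kappa}$ and $x=zM$. Then $\lambda\ge zM^{1-\kappa}$, so this is an alternative for large $z$. The cell probabilities are proportional to

$$w_{s-k}M^t\frac{z^k}{k!}\,\zeta_k,\qquad 1\le\zeta_k=\frac{k!\,L_k(-x)}{x^k}\le\Big(1+\frac kx\Big)^k.$$

Uniformly for $k\le10z$, we have $\zeta_k=1+o(1)$. For $k>10z$, we have $\zeta_kz^k/k!\le(ez/k+e/M)^k\le2^{-k}$.

Summing first over $s$, we find that for fixed $h'$ the region $t\le h'$ has weight $O(M^{h'}z^{m-1}e^z)$. A fixed finite set of cells has weight polynomial in $z$. By optimality, the weighted sum of $1-\varphi^*$ is at most that of $1-\varphi$, which is $O(M^hz^{m-1}e^z)$.

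For (i), keep a single cell with $t\ge h+\delta$ and take $z=k\asymp s$. Stirling's formula gives $w_{s-k}(1-\varphi^*)\le Ck^{m-1/2-p\delta}$. This is summable when $p$ is large.

For (ii), keep the line $t=h$ and divide by $M^hz^{m-1}e^z$. The region $t\le h-1/b$ contributes $o(1)$. On the line, $w_{s-k}/z^{m-1}$ tends to a positive constant uniformly for $|k-z|\le z^{2/3}$. The Poisson tails are negligible. ∎

### 5.2 Averages and half-plane tests

Put $\langle f\rangle=S\,\mathrm E_{\lambda_0,N}f$. All limits of this quantity are taken as $S\to\infty$.

Suppose that $\sum_kw_{s-k}|f|=O(w_s)$. Since $x_0=O(S^{-2})$,

$$\langle f\rangle=\sum_sS^{-m}q^sw_s\,\bar f(s)+o(1),\qquad \bar f(s)=\frac1{w_s}\sum_kw_{s-k}f(k,s).$$

The weights $S^{-m}q^sw_s$ form a negative binomial distribution, which approaches a gamma density on the scale $S$. So if the averages of $\bar f$ over all intervals $[\xi_1S,\xi_2S]$ with fixed $0<\xi_1<\xi_2$ tend to a common limit, then $\langle f\rangle$ has that limit. The same holds for a common asymptotic upper bound.

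Let $H_h=1\{t\ge h\}$, and let $\{u\}$ be the fractional part of $u$. By (3.1), the excess of $H_h$ is

$$\beta_h(s)=\varpi\big(h_*-h-\{-\kappa s-h\}\big)+O(s^{-1}),\qquad h_*=\frac{(m+1)\kappa}2+\frac{c_0}\varpi.\tag{5.1}$$

Define $\bar h=h_*-\frac12$ if $\kappa$ is irrational, and $\bar h=h_*-\frac{b-1}{2b}$ if $\kappa=a/b$. In the rational case we use only $h\in b^{-1}\mathbb Z$. In both cases $\beta_h$ has mean $\varpi(\bar h-h)$. Since $\varphi^*$ and $\varphi^\circ$ are similar,

$$\langle H_h-\varphi^*\rangle=\langle H_h-\varphi^\circ\rangle\to\varpi(\bar h-h).\tag{5.2}$$

**Lemma 5.2.** *If $\kappa=a/b$, then $\bar h\in b^{-1}\mathbb Z$. For every $\kappa$, the test $H=H_{\bar h}$ satisfies $\langle(1-\varphi^*)H\rangle\to0$.*

*Proof in the case that $\kappa$ is irrational.* For small $\delta>0$, consider the layer test $\delta^{-1}\int_{\bar h}^{\bar h+\delta}H_h\,dh$. By (5.1), its excess has the form

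$$-\frac{\varpi\delta}2+\sum_{j\ne0}u_je^{2\pi ij\kappa s}+O(s^{-1}),\qquad u_j=O(\delta^{-1}j^{-2}).$$

By (3.4), the numbers $L_{k_s}(y(2\pi j\kappa))$ are uniformly bounded, and they tend to $0$ for each $j\ne0$. So Lemma 3.2 gives $r(s)\to\varpi\delta/2$. Lemma 3.3 then gives an unbiased test equal to $1$ at all but finitely many cells with $t>\bar h+\delta$.

By Lemma 5.1(i), the region $t\ge\bar h+2\delta$ contributes $o(1)$ to $\langle(1-\varphi^*)H\rangle$. By equidistribution, the strip $\bar h\le t<\bar h+2\delta$ contributes at most $2\varpi\delta+o(1)$. Let $\delta\to0$.

*Proof in the case that $\kappa=a/b$.* Put

$$h=\lfloor b\bar h\rfloor/b,\qquad f_0=b(\bar h-h)\in[0,1),\qquad \eta=\tfrac12\min(f_0,1-f_0).$$

Choose $\gamma>0$ with $J_0(\gamma\sqrt{\kappa\lambda_0})=0$. For small $\delta>0$, consider the two layer tests

$$H_h-f_\pm(s)\,1\{t=h\},\qquad f_\pm(s)=f_0+\delta\pm\eta\cos(\gamma\sqrt s).$$

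Their excesses are $\beta_h(s)-\varpi f_\pm(s)1\{\kappa s+h\in\mathbb Z\}+O(s^{-1})$. Expand the $b$-periodic factors in Fourier series and apply Lemma 3.2 and (3.4). There are three kinds of terms.

- The terms with $\omega\notin2\pi\mathbb Z$ contribute $o(1)$.
- The terms $e^{\pm i\gamma\sqrt s}$ contribute $o(1)$, because $L_{k_s}(y(\gamma/(2\sqrt s)))\to J_0(\gamma\sqrt{\kappa\lambda_0})=0$.
- The constant term is $-\varpi\delta/b$.

So $r(s)\to\varpi\delta/b$, and Lemma 3.3 makes both tests unbiased.

On the line $t=h$, the large values of $k$ form one residue class modulo $a$. By the local limit theorem, $\sqrt{Y_z}-\sqrt z$ is asymptotically normal with variance $1/4$, and $Y_z\bmod a$ is asymptotically uniform and independent of it. Apply Lemma 5.1(ii) to both tests, and take the better bound for each $z$:

$$\mathrm Ef_{\varphi^*}(Y_z)\le\frac1a\Big[f_0+\delta-\eta e^{-\gamma^2/(8\kappa)}\big|\cos\big(\gamma\sqrt{z/\kappa}\big)\big|\Big]+o(1).$$

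For bounded $f$ we have $\int_{z_1}^{z_2}\mathrm Ef(Y_z)\,dz=\sum_{z_1\le k\le z_2}f(k)+O(\sqrt{z_2})$. Integrate the last display over $[\kappa\xi_1S,\kappa\xi_2S]$. The cells with $t>h$ are negligible by Lemma 5.1(i). Letting $\delta\to0$, we obtain

$$\limsup\langle(1-\varphi^*)H_h\rangle\le\frac\varpi b\Big[f_0-\frac2\pi\eta e^{-\gamma^2/(8\kappa)}\Big].$$

On the other hand, $(1-\varphi^*)H_h\ge H_h-\varphi^*$, so (5.2) bounds the lower limit from below by $\varpi f_0/b$. Hence $\eta=0$, that is, $f_0=0$. Both assertions follow. ∎

### 5.3 The obstruction for large number parameters

We have $|\varphi^*-H|=(\varphi^*-H)+2(1-\varphi^*)H$. So (5.2) and Lemma 5.2 give $\langle|\varphi^*-H|\rangle\to0$, and therefore

$$\sum_{s\le3S}\sum_kw_{s-k}|\varphi^*-H|=o(S^m).\tag{5.3}$$

Since $\varphi^*$ is at least as powerful as $\varphi^\circ$ at $\lambda=S$, Lemma 4.1 gives

$$\sum_{S/2\le s\le3S}\ \sum_{k\le\kappa s/2}w_{s-k}\varphi^*=\tilde O(S^{m-\sigma})=o(S^{m-1/4}).\tag{5.4}$$

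We show that no similar test satisfies both (5.3) and (5.4). The reason is that the staircase boundary of $H$ leaves an oscillation in the similarity equations.

Put $\omega=2\pi\kappa$, so that $y(\omega)>0$. Let $\gamma=2\sqrt{\kappa y(\omega)}$ and $y_s=y(\omega+\gamma/(2\sqrt s))$. Fix a nonzero smooth $g\ge0$ supported in $[1,2]$, and put

$$\mu(s)=g(s/S)\,e^{i\omega s+i\gamma\sqrt s}.$$

For $S/2\le s\le3S$,

$$\mu(s+d)=\mu(s)e^{id(\omega+\gamma/(2\sqrt s))}+O(|d|S^{-1}+d^2S^{-3/2}).$$

By Lemma 3.1 and (3.2), $\sum_de_k(d)\mu(s+d)=\mu(s)L_k(y_s)+O(S^{-1/2})$ on these shells. The same sum vanishes for $s<S/2$ and is $O(e^{-c\sqrt s})$ for $s>3S$. Now apply (3.3) to $\varphi^*-\varphi^\circ$. Using (5.3) to bound the errors, we get

$$\sum_{k,s}w_{s-k}\big[(\varphi^*-H)+(H-\varphi^\circ)\big]\mu(s)L_k(y_s)=O(S^{m-1/2}).$$

By (3.4), $|L_k(y_s)|\le C(k+1)^{-1/4}$. So $\varphi^*-H$ contributes $o(S^{m-1/4})$, by (5.4) for $k\le\kappa s/2$ and by (5.3) for the other cells.

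In $H-\varphi^\circ$, the cells with $k=0$ contribute $O(S^{m-\sigma})$. The remaining cells have bounded $t$, and their weighted sum on shell $s$ is $w_s(\beta_{\bar h}(s)+\varepsilon(s))$. Replacing $L_k$ by $L_{k_s}$ by means of (3.5), we conclude that

$$\sum_sw_s\,\mu(s)\,\beta_{\bar h}(s)\,L_{k_s}(y_s)=o(S^{m-1/4}).\tag{5.5}$$

We now evaluate this sum directly. By (3.4) and $J_0(z)=\sqrt{2/(\pi z)}\cos(z-\pi/4)+O(z^{-3/2})$, there are constants $c_1>0$ and $\vartheta\in\mathbb R$ with

$$e^{i\gamma\sqrt s}L_{k_s}(y_s)=c_1s^{-1/4}\big(e^{-i\vartheta}+e^{i(2\gamma\sqrt s+\vartheta)}+o(1)\big).$$

Split $[S,2S]$ into blocks of length about $S^{1/4}$. By (5.1) and equidistribution or periodicity, the block averages of $e^{i\omega s}\beta_{\bar h}(s)$ converge uniformly to a number $\hat\beta$ with

$$|\hat\beta|=\frac\varpi{2\pi}\quad(\kappa\text{ irrational}),\qquad |\hat\beta|=\frac\varpi{2b\sin(\pi/b)}\quad(\kappa=a/b).$$

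The other factors, suitably normalized, are asymptotically constant on each block. The term containing $e^{2i\gamma\sqrt s}$ then averages to zero over $[S,2S]$. So the left side of (5.5), divided by $S^{m-1/4}$, tends to

$$\frac{c_1e^{-i\vartheta}\hat\beta}{(m-1)!}\int_1^2g(\xi)\,\xi^{m-5/4}d\xi\ne0 .$$

This contradicts (5.5) and proves Theorem 2.1(a). ∎

## 6 Two kinds of quantum Gaussian states

Let $n_1,n_2\ge1$ and $n_1+n_2\ge3$. Consider

$$H_0:|\theta_1-\theta_2|\le R_0\quad\text{vs.}\quad H_1:|\theta_1-\theta_2|>R_0\quad\text{with }\{\rho_{\theta_1,N}^{\otimes n_1}\otimes\rho_{\theta_2,N}^{\otimes n_2}\}_{\theta_1,\theta_2\in\mathbb C,\,N>0}.$$

Here $\Gamma_T(r,N)$ is the infimum of the power over $|\theta_1-\theta_2|=r$. The case $R_0=0$ is solved in [1, Section 6.2].

**Proposition 6.1.** *All conclusions of Proposition 2.1 hold for this problem.*

*Proof.* By [1, (2.6)], beam splitters separate off one mode $\rho_{\zeta,N}$ with an arbitrary mean $\zeta$. The other modes form the family of Section 2.2, with $m=n_1+n_2-2$ and $\lambda=\frac{n_1n_2}{n_1+n_2}|\theta_1-\theta_2|^2$.

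We remove $\zeta$ by Hunt–Stein averaging, as in [1]. Given a test $T$, feed $\rho_{0,j}$ into the separated mode, and let $\varphi_j$ be the resulting test function. Let $\varphi$ be a pointwise subsequential limit as $j\to\infty$. For $j>N$, the state $\rho_{0,j}$ is a mixture of the states $\rho_{\zeta,N}$. So $\mathrm E_{\lambda,N}\varphi$ lies between the infimum and the supremum of the power of $T$ at the given $(\lambda,N)$. The proof of Proposition 2.1 now applies. ∎

## 7 Conclusion

When the number parameter is unknown, a UMP unbiased min-max test of the amplitude exists exactly when the threshold is zero. This completes the one unresolved entry in the table of [1], and the same answer holds for two samples.

For a positive threshold, a shifted quantum $t$ test can be made exactly unbiased and asymptotically optimal at high energy. We have not optimized its constants, and it is nearly trivial on small photon counts. We also do not decide whether the exponent $3/2$ is sharp, or what happens in the equivalence problem, where the two hypotheses are interchanged.

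## A Appendix

Write $\nabla f(d)=f(d+1)-f(d)$, and let $\Delta$ be the central second difference. In Appendices A.1 and A.2, Lemma 3.1 makes all terms with $|d|>D$ smaller in total than any power of $s^{-1}$. Indeed, the indices that occur satisfy $k\le s+|d|+1$, and the weights grow polynomially.

### A.1 Kernel estimates

Put $\bar e_j=j^{-1}\sum_{k<j}e_k$. It also satisfies the bound of Lemma 3.1. The identity in (3.5) is equivalent to

$$e_j-e_{j-1}=\lambda_0\Delta\bar e_j.\tag{A.1}$$

For large $s$, let $\mathcal I=\{j:|j-k_s|\le2D\}$ and $\|f_j\|_*=\sum_d\max_{j\in\mathcal I}|f_j(d)|$. We claim that

$$\|\bar e_j-\bar e_{k_s}\|_*+\|\nabla\bar e_j\|_*+\|e_j-e_{j-1}\|_*=\tilde O(s^{-1/2}),\qquad\|e_j\|_*=\tilde O(1).\tag{A.2}$$

The kernel $\bar e_{j+1}-\bar e_j=(e_j-\bar e_j)/(j+1)$ has $\ell^1$ norm $O(1/j)$. Summing over $\mathcal I$ proves the first bound.

By Parseval's identity and (3.4),

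$$\sum_d|\nabla\bar e_j(d)|^2=\frac1{2\pi\lambda_0}\int_{-\pi}^\pi \frac{y(\tau)\,L^{(1)}_{j-1}(y(\tau))^2}{j^2}\,d\tau\le C\int_0^\pi\min\big(j^{-1},j^{-3/2}\tau^{-1}\big)d\tau=\tilde O(j^{-3/2}).$$

Cauchy–Schwarz on $|d|\le D$ gives $\|\nabla\bar e_{k_s}\|_1=\tilde O(s^{-1/2})$. Together with the first bound, this proves the second. The third follows from (A.1). The last follows by summing the third over $\mathcal I$.

### A.2 Proof of Lemma 3.2

Part (ii) is the last bound in (A.2).

*Part (iii).* Put $\omega_s=\omega+\gamma/(2\sqrt s)$. For $|d|\le D$ we have $\beta(s-d)=\beta(s)e^{-i\omega_sd}+\tilde O(s^{-1/2})$, and (ii) handles this error.

It remains to replace $e_{k_{s-d}}$ by $e_{k_s}$ and use (3.2). Since $k_{s-d}$ is monotone in $d$, telescoping expresses the replacement error as $O(D)$ sums of the form

$$\pm\sum_{d\in I_j}(e_j-e_{j-1})(d)\,e^{-i\omega_sd},$$

where $j\in\mathcal I$ and $I_j\subset[-D,D]$ is an interval. Each is a partial Fourier sum of a function which is $O(s^{-3/4})$ by (3.5). The $L^1$ bound for the Dirichlet kernel makes each sum $O(s^{-3/4}\log s)$. The total is $\tilde O(s^{-1/4})$.

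*Part (i).* Put $A(j,s)=\sum_{k\ge j}w_{s-k}(1-\varphi(k,s))$. Summation by parts gives

$$w_s\mathcal R(1-\varphi)(s)=A(0,s)+\sum_{j\ge1}\sum_d(e_j-e_{j-1})(d)\,A(j,s-d).\tag{A.3}$$

Let $P(j,s)=V_{s-j}-\alpha V_s+c_0w_s$, regarded as a polynomial. For a layer test,

$$A(j,s)=\big[P(j,s)-\beta(s)w_s\big]1\{j\le k_s\}+O(w_s)\,1\{|j-\kappa s|\le C\}.$$

By (A.2), the last term contributes $\tilde O(s^{m-3/2})$ to (A.3). The term with $\beta$ telescopes and contributes $-w_s\mathcal B\beta(s)+\tilde O(s^{m-3/2})$.

For the term with $P$, use (A.1) and move $\Delta$ to the variable $s$. With $j^\sharp=\lceil j/\kappa\rceil$, the contribution is $P(0,s)+\lambda_0(X_1+X_2+X_3)$, where

$$\begin{aligned}
X_1&=\sum_{j\ge1}\sum_d\bar e_j(d)\,\Delta_sP(j,s-d)\,1\{j\le k_{s-d}\},\\
X_2&=\sum_{j\ge1}\big[P(j,j^\sharp)-P(j,j^\sharp-1)\big]\bar e_j(s-j^\sharp),\\
X_3&=\sum_{j\ge1}P(j,j^\sharp)\,\nabla\bar e_j(s-j^\sharp).
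\end{aligned}$$

The leading homogeneous part of $P$ is $P_0=((s-j)^m-\alpha s^m)/m!$, which vanishes on $j=\kappa s$. The following evaluations hold with error $\tilde O(s^{m-3/2})$.

- $X_3=0$. This follows from (A.2), since $P(j,j^\sharp)=O(j^{m-1})$ and $j\mapsto j^\sharp$ is injective.
- $X_1=\int_0^{\kappa s}\partial_s^2P_0\,dj$. Indeed, $\Delta_sP$ has degree at most $m-2$ (it is zero for $m=1$), and $\sum_d\bar e_j(d)=1$. The indicator depends on $d\in[-D,D]$ for only $O(D)$ values of $j$.
- $X_2=\kappa\,(\partial_sP_0)(\kappa s,s)$. By (A.2), we may replace the bracket by $(\partial_sP_0)(\kappa s,s)$ and $\bar e_j$ by $\bar e_{k_s}$. Since $\#\{j\ge1:j^\sharp\le s'\}=\kappa s'+O(1)$, summation by parts gives $\sum_j\bar e_{k_s}(s-j^\sharp)=\kappa+O(\|\nabla\bar e_{k_s}\|_1)$.

With the same error, therefore,

$$X_1+X_2+X_3=\frac{d^2}{ds^2}\int_0^{\kappa s}P_0(j,s)\,dj=(1-\alpha-m\alpha\kappa)\,w_s .$$

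Since $c_0=m\alpha\kappa\lambda_0$, we obtain

$$w_s\mathcal R(1-\varphi)(s)=(1-\alpha)(V_s+\lambda_0w_s)-w_s\mathcal B\beta(s)+\tilde O(s^{m-3/2}).$$

The normalization of (2.1) says that $\sum_sq^sw_s\mathcal R1(s)=(1-q)^{-m-1}e^{\lambda_0(1-q)}$. Expanding at $q=1$ gives $w_s\mathcal R1(s)=V_s+\lambda_0w_s+O(s^{m-2})$. Part (i) follows from $\varphi-\alpha=(1-\alpha)-(1-\varphi)$. ∎

### A.3 Proof of (3.6)

Put $u(k,s)=w_{s-k}\psi(k,s)$. We must show that

$$\sum_{k,d}e_k(d)\big[\chi(s-d)-\chi(s)\big]u(k,s-d)=O(w_s/\Lambda).$$

Uniformly in $s_0\ge1$, we have $\chi(s)\le C\Lambda^{-1}\log(2+s)$ and $s|\chi'(s)|+s^2|\chi''(s)|\le C/\Lambda$.

The terms with $|d|>s/2$ have $k\le3|d|$, so they contribute $O(1/\Lambda)$ by Lemma 3.1.

For $|d|\le s/2$ we have $k\le3s/2$ and

$$\chi(s-d)-\chi(s)=-d\chi'(s)+O(d^2\Lambda^{-1}s^{-2}).$$

Since $\sum_dd^2|e_k(d)|\le Cs$, the remainder contributes $O(s^{m-1}/\Lambda)$.

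In the linear term, the evenness of $e_k$ lets us replace $u(k,s-d)$ by $u(k,s-d)-u(k,s)$. This difference is bounded in modulus by

$$C|d|s^{m-2}+Cs^{m-1}1\{\min(|k-\kappa s|,|k-s|)\le C+|d|\}.$$

By Lemma 3.1, the sum of this bound against $|d|\,|e_k(d)|$ is $O(s^m)$. Multiplying by $|\chi'(s)|\le C/(\Lambda s)$ completes the proof. ∎
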